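# How Sharp Should a tanh Window Be? Exact Approximation Error of Windowed Polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sobolev guarantees for `tanh` networks, in particular for *Physics-Informed Neural Networks* (PINNs), are commonly obtained by blending local polynomials with windows of length $\delta$ and slope $\alpha$. We determine how the best approximation of this form depends on $\alpha$. With the usual slope and in dimension at least two, the $W^{k,2}$ error on $W^{m,2}$ has exact order $\delta^{m-k}\ln^{k-1/2}(1/\delta)$ for $k\geqslant1$. The logarithm disappears for every $\alpha\leqslant1/\delta$. Below a critical slope of order $1/(\delta\ln(1/\delta))$, the local degree no longer limits the rate. On the torus, we compute this slope for every degree and dimension. On the cube, we compute it for constant pieces in uniform norm, where the boundary replaces the Fourier constant $\pi^2$ by $1.910\ldots$

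**Keywords:** Approximation error · Sobolev space · Partition of unity · Lower bounds · `tanh` activation function.

## 1 Introduction

A PINN [18] is trained by making the residual of a differential equation small, so its approximation error must be measured in Sobolev norm. The reference guarantees for `tanh` networks [6,7] come from one construction. The domain is cut into cubes of length $\delta$, and the target $f$ is replaced by a polynomial on each cube. These polynomials are blended by windows made of steps $\tanh\alpha(x-b)$, and a network with two hidden layers emulates the result.

The *slope* $\alpha$ is the central parameter in the analysis of Girault et al. [10]. For $f\in W^{m,2}$, they bound the $W^{k,2}$ error by a multiple of $\alpha^k\delta^m$, provided that each step is nearly constant at distance $\delta$ from its center. They then seek the smallest admissible slope, which has order $\ln(1/\delta)/\delta$ and gives the error $\delta^{m-k}\ln^k(1/\delta)$. They also point out that their windows do not depend on $f$. The windowed polynomials thus form a linear space for each $\alpha$. *How well does this space approximate, as a function of $\alpha$?* In particular, is the logarithm real, and is it useful to make the steps sharp?

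*Smaller slopes* are known to work in other constructions. Mhaskar [15] reaches the optimal Sobolev order by emulating global polynomials. Recently, Li, Mao and Xu [12] reached it on an interval with translates of `tanh` of slope one. Fu and Wang [9] and Bi and Deng [2] did so with shallow networks whose slopes have order $1/(\delta\ln(1/\delta))$ at resolution $\delta$. The underlying principle, that wide kernels leave only an exponentially small saturation error, is that of approximate approximations [14]. Goebbels [11] shows that the first-order rate cannot be improved with a shared slope. To our knowledge, it was not known which slopes fail, or how the slope interacts with the local degree and with the boundary.

We make three contributions.

1. We prove **upper and lower bounds across the range of slopes** for the windows of [7,10]. In dimension $d\geqslant2$, sharp windows cost exactly a factor $(\alpha\delta)^{k-1/p}$ in $W^{k,p}$, however the local polynomials are chosen. In dimension one they cost nothing.
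2. We find the **critical slope** below which low-degree pieces achieve the rate of high-degree ones. On the torus it grows quadratically with the degree.
3. We identify a **boundary constant** that governs this threshold on the cube, for constant pieces in uniform norm.

Definitions are in sec. 2, and sec. 3 states the results and their consequence for PINNs. Sharp windows are studied in sec. 4 and blunt ones in sec. 5. The exact constants are derived in the appendices.

## 2 Background and Notations

### 2.1 Windowed Polynomials

The following space is an instance of the partition of unity method [1].

**Definition 1 (Windowed Polynomials).** *Let $\Omega=(0,1)^d$, $N\geqslant2$, $\delta=1/N$ and $\alpha>0$. Put $\gamma_0=1$, $\gamma_N=-1$, and $\gamma_i(x)=\tanh\alpha(x-i\delta)$ at the nodes $i\delta$, $0<i<N$. Define*

$$\rho_i=\frac{\gamma_{i-1}-\gamma_i}{2},\qquad \Phi_{\mathfrak i}(x)=\prod_{l=1}^d\rho_{\mathfrak i_l}(x_l),\qquad V_r=\Big\{\sum_{\mathfrak i\in\{1,\dots,N\}^d}\Phi_{\mathfrak i}\,q_{\mathfrak i}:\ \deg q_{\mathfrak i}<r\Big\},$$

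*where $\deg$ is the total degree. The approximation error of $V_r$ is*

$$E=\sup_{\|f\|_{W^{m,p}(\Omega)}\leqslant1}\ \inf_{g\in V_r}\|f-g\|_{W^{k,p}(\Omega)} .$$

The windows sum to one, and the networks of [6,7,10] emulate elements of $V_m$. When $d=1$, summation by parts gives, on the $j$-th cell,

$$\sum_i\rho_iq_i=q_j+\sum_{0<i<N}(q_{i+1}-q_i)\,\omega\big(\alpha(x-i\delta)\big),\qquad \omega=\frac{\tanh-\operatorname{sign}}2. \tag{1}$$

On the torus $\mathbb R^d/\mathbb Z^d$, we take $\gamma_i(x)=\tanh\alpha(x-i\delta)$ for all $i\in\mathbb Z$ and require $q_{\mathfrak i+N\mathfrak v}(x)=q_{\mathfrak i}(x-\mathfrak v)$ for $\mathfrak v\in\mathbb Z^d$. The resulting error is denoted by $E^{\rm per}$.

### 2.2 Notations

We use the following conventions:

- $1\leqslant r\leqslant m$, $0\leqslant k<m$ and $1\leqslant p\leqslant\infty$, so that $E\leqslant 1$,
- $\beta=\alpha\delta$ is the slope measured in cell units,
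- $|x|$ is the $\ell^1$ norm of a vector or multi-index, and $y_+=\max(y,0)$,
- $C$ and the constants in $\lesssim$ and $\asymp$ never depend on $\alpha$, $\delta$ or $f$.

We also need four classical facts [8,16].

- **(F1)** A function in $W^{m,p}(\Omega)$ extends to $\mathbb R^d$ with comparable norm. Targets are always extended in this way.
- **(F2)** For $F\in W^{m,p}(\Omega)$ and $n\geqslant1$, some polynomial $P$ of degree at most $n$ in each variable satisfies $\|F-P\|_{W^{k,p}}\lesssim n^{k-m}\|F\|_{W^{m,p}}$ for all $k<m$.
- **(F3)** For $f\in W^{r,p}(\mathbb R)$, some spline $s\in W^{r-1,p}(\mathbb R)$ of degree less than $r$ with integer knots satisfies $\|f-s\|_{W^{r-1,p}}\lesssim|f|_{W^{r,p}}$.
- **(F4)** Every space of dimension $O(N^d)$ has error $\gtrsim\delta^{m-k}$, on the cube and on the torus. This follows from the theorem on widths of balls, applied to a larger space spanned by disjoint bumps.

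## 3 Approximation Error as a Function of the Slope

### 3.1 General Bounds on the Cube

Our main theorem involves the constant

$$\kappa=\int_0^\infty2\operatorname{arcsinh}(e^{-s})\,ds=1.910\ldots$$

**Theorem 1.** *(a) Let $\beta\leqslant1$. There is a constant $C_0$ such that, for every fixed $c<\kappa$,*

$$\min\big\{1,\ \delta^{m-k}+\delta^{r-k}e^{-C_0/\beta}\big\}\ \lesssim\ E\ \lesssim\ \delta^{m-k}+\delta^{r-k}e^{-c/\beta}.$$

*(b) Let $\beta\geqslant1$. If $k\geqslant r$, then $E\asymp1$. If $k<r$, then*

$$E\asymp\begin{cases}\delta^{r-k}&\text{if }d=1\text{ or }k=0,\\ \delta^{r-k}\beta^{k-1/p}&\text{if }d\geqslant2,\ k\geqslant1\text{ and }\beta^{k-1/p}\leqslant1/\delta.\end{cases}$$

Compared with [10, thm. 1], no sharpness assumption is made, and the bounds are two-sided. Part (a) holds uniformly down to $\alpha\to0$. It therefore covers the slope regimes of [2,9,12] and all those in between, and it uses no node outside $\Omega$.

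The dependence on $d$ in part (b) has an algebraic cause. In dimension one, the $q_i$ can be the pieces of a smooth spline, and the windows then have no jump to resolve. In higher dimension, smooth piecewise polynomials of bounded total degree lose approximation order [3]. Jumps must be kept, and sharp windows turn them into large derivatives.

The proof assembles lemmas from sec. 4 and sec. 5.

*Proof.* In (b), the upper bounds are lem. 2 and $E\leqslant1$. The lower bounds are lem. 4 when $\beta\geqslant\beta_0$ and lem. 8 when $1\leqslant\beta\leqslant\beta_0$, with $\beta_0$ given by lem. 3.

In (a), the lower bound follows from (F4) and lem. 8. For the upper bound, take $A$ and $\beta_1$ from lem. 7, which covers the case $\alpha\geqslant A$, $\beta\leqslant\beta_1$. The case $\alpha\leqslant A$ is lem. 5. When $\beta_1\leqslant\beta\leqslant1$, use lem. 2 if $k<r$, and $E\leqslant1$ otherwise. □

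### 3.2 Exact Constants and the Choice of $\alpha$

The next two theorems identify the exponent of the saturation term. They are proved in appendices A and B.

**Theorem 2.** *Let $p=2$, $\beta\leqslant1$, and $\lambda=\min\{\sum_l\lceil\mathfrak a_l/2\rceil^2:\mathfrak a\in\mathbb N^d,\ |\mathfrak a|=r\}$. Then*

$$E^{\rm per}\asymp\min\big\{1,\ \delta^{m-k}+\delta^{-k}\alpha^{-r}e^{-\lambda\pi^2/\beta}\big\}.$$

Here $\lambda=\lceil r/2\rceil^2$ if $d=1$, $\lambda=\lceil r/2\rceil$ if $r\leqslant2d$, and $\lambda\geqslant r^2/(4d)$ in general. For constant pieces the exponent is $\pi^2$. On the cube, in uniform norm, it is about five times smaller.

**Theorem 3.** *Let $r=1$, $k=0$, $p=\infty$ and $\beta\leqslant1$. For all fixed $c<\kappa<c'$,*

$$\delta^m+\delta e^{-c'/\beta}\ \lesssim\ E\ \lesssim\ \delta^m+\delta e^{-c/\beta}.$$

Substituting particular slopes gives two corollaries.

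**Corollary 1.** *Let $r=m$. Every $\alpha\leqslant1/\delta$ gives $E\asymp\delta^{m-k}$. If $\alpha\asymp\ln(1/\delta)/\delta$, as in [7,10], and $d\geqslant2$, $k\geqslant1$, then as $\delta\to0$,*

$$E\asymp\delta^{m-k}\ln^{k-1/p}(1/\delta).$$

For these windowed polynomials, the factor $\ln^k$ in [7], where $p=\infty$, is therefore exact. The one in [10], where $p=2$, can be lowered to $\ln^{k-1/2}$ and no further.

**Corollary 2.** *Let $r<m$, and suppose that $\beta\leqslant1$ and $(m-r)\beta\ln(1/\delta)\to\ell$ as $\delta\to0$. The optimal order $\delta^{m-k}$ is attained or missed as follows.*

| Setting | Attained if | Missed if |
|---|---|---|
| Torus, $p=2$ | $\ell<\lambda\pi^2$ | $\ell>\lambda\pi^2$ |
| Cube, $r=1$, uniform norm | $\ell<\kappa$ | $\ell>\kappa$ |
| Cube, any $r,k,p$ | $\ell<\kappa$ | $\ell>C_0$ |

*Remark 1.* For $r<m$ and small $\delta$, the two terms of thm. 2 balance at

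$$\alpha^*=-\frac{\lambda\pi^2}{r\delta}\Big/W_{-1}\Big(-\frac{\lambda\pi^2}r\,\delta^{(m-r)/r}\Big).$$

In [10, thm. 4], the Lambert function $W_{-1}$ gives a slope that one should exceed. Here its reciprocal gives a slope that one should stay below.

### 3.3 Consequence for PINNs: the Navier-Stokes Equations

We view $\Omega$ as a space-time domain. For networks $\hat u,\hat P$, the residuals are $\widehat R_1=\partial_t\hat u+(\hat u\cdot\nabla)\hat u+\nabla\hat P-\nu\nabla^2\hat u$ and $\widehat R_2=\nabla\cdot\hat u$.

**Corollary 3.** *Let $d\geqslant2$ and $m>d/2+1$, and let $u\in W^{m,2}(\Omega)$, $P\in W^{m-1,2}(\Omega)$ solve the Navier-Stokes equations. For small $\delta$ and every $0<\alpha\leqslant1.9/((m-1)\delta\ln(1/\delta))$, there are `tanh` networks $\hat u_l,\hat P$ of widths $d(N-1)$ and $2^dN^{d-1}$, whose first layer consists of the steps $\gamma_i(x_l)$, such that*

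$$\|\widehat R_1\|_{L^2}=O(\delta^{m-2}),\qquad\|\widehat R_2\|_{L^2}+\|u-\hat u\|_{W^{1,2}}=O(\delta^{m-1}).$$

*Proof.* Apply lem. 5 or lem. 7 with $r=1$. Their approximants do not depend on $k$. Taking $k=m-1>d/2$ shows that $\hat u$ is bounded, so the bounds for $k\leqslant2$ control all terms of the residuals.

Summing over the last index writes an element of $V_1$ as a sum of $N^{d-1}$ products $y_1\cdots y_d$, where each $y_l$ is affine in the first layer. Following [13], fix $\theta$ with $\tanh^{(d)}(\theta)\neq0$. As $h\to0$, the sum $h^{-d}\sum_{s\in\{\pm1\}^d}s_1\cdots s_d\tanh(\theta+h\,s\cdot y)$ tends to a nonzero multiple of $y_1\cdots y_d$, locally uniformly with all derivatives. □

Thus the logarithms in the residual bounds of [10, thm. 2] disappear, and no local polynomial has to be emulated.

## 4 Sharp Windows

In this section we dilate by $1/\delta$, so that cells have length one and steps have slope $\beta$.

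### 4.1 Upper Bounds

**Lemma 1.** *Let $I_{\mathfrak j}$, $\mathfrak j\in\mathbb Z^d$, be the cells of a grid with mesh in $[1,2]$, and let $f\in W^{r,p}(\mathbb R^d)$. There are polynomials $q_{\mathfrak j}$ of degree less than $r$ such that, for all $\mathfrak v\in\mathbb Z^d$,*

$$\Big\|\big(\|f-q_{\mathfrak j}\|_{W^{r,p}(I_{\mathfrak j+\mathfrak v})}\big)_{\mathfrak j}\Big\|_{\ell^p}\lesssim(1+|\mathfrak v|)^r|f|_{W^{r,p}}.$$

*Proof.* Take $q_{\mathfrak j}$ from the Bramble-Hilbert lemma on the union of $I_{\mathfrak j}$ and its neighbors. This proves the claim for $|\mathfrak v|\leqslant1$ and bounds the differences of adjacent polynomials. In general, write $q_{\mathfrak j+\mathfrak v}-q_{\mathfrak j}$ as a sum of $|\mathfrak v|$ such differences along a lattice path. On $I_{\mathfrak j+\mathfrak v}$, each is at most $C(1+|\mathfrak v|)^{r-1}$ times its size on its own cell. □

**Lemma 2.** *Fix $\beta_1>0$, and let $\beta\geqslant\beta_1$ and $k<r$. Then $E\lesssim\delta^{r-k}\beta^{(k-1/p)_+}$. If $d=1$, then $E\lesssim\delta^{r-k}$.*

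*Proof.* Let $g=\sum\Phi_{\mathfrak j}q_{\mathfrak j}$, with $q_{\mathfrak j}$ from lem. 1. On $I_{\mathfrak i}$,

$$f-g=f-q_{\mathfrak i}+\sum_{\mathfrak j}\Phi_{\mathfrak j}(q_{\mathfrak i}-q_{\mathfrak j}).$$

Since $1-|\tanh u|$ and the derivatives of $\tanh u$ are $O(e^{-2|u|})$,

$$\|\Phi_{\mathfrak j}\|_{W^{k,p}(I_{\mathfrak i})}\lesssim\beta^{(k-1/p)_+}e^{-2\beta_1|\mathfrak i-\mathfrak j|}.$$

Also $\|q_{\mathfrak i}-q_{\mathfrak j}\|_{W^{k,\infty}(I_{\mathfrak i})}\lesssim\|f-q_{\mathfrak i}\|_{L^p(I_{\mathfrak i})}+\|f-q_{\mathfrak j}\|_{L^p(I_{\mathfrak i})}$. Summing with lem. 1 gives $\|f-g\|_{W^{k,p}}\lesssim\beta^{(k-1/p)_+}|f|_{W^{r,p}}$. Undoing the dilation contributes $\delta^{r-k}$.

If $d=1$, let the $q_i$ be the pieces of the spline $s$ in (F3). The jumps $c_i$ of the piecewise constant function $s^{(r-1)}$ satisfy $\|c\|_{\ell^p}\lesssim|f|_{W^{r,p}}$, by comparison with the unit increments of $f^{(r-1)}$. By (1),

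$$g-s=\sum_i\frac{c_i\,\beta^{1-r}}{(r-1)!}\,\psi(\beta(x-i)),\qquad\psi(u)=u^{r-1}\omega(u).$$

The weak derivatives of $\psi$ up to order $r-1$ are $O(e^{-|u|})$. As $k\leqslant r-1$, we get $\|g-s\|_{W^{k,p}}\lesssim\|c\|_{\ell^p}$. □

### 4.2 Lower Bounds

The next lemma shows that the windows cannot hide either the pieces or their jumps.

**Lemma 3.** *There is a constant $\beta_0\geqslant2$ such that the following holds for $\beta\geqslant\beta_0$ and $0\leqslant s\leqslant r$. Let $h=\sum_i\rho_ie_i$ on $(0,N)$, with $\deg e_i\leqslant r$. Put $J_i=e_{i+1}-e_i$ and*

$$a_i=\|e_i^{(s)}\|_{L^p(i-1,i)},\qquad b_i=\sum_{l<s}\beta^{s-l-1/p}|J_i^{(l)}(i)|.$$

*Then $\|a\|_{\ell^p}+\|b\|_{\ell^p}\lesssim\|h^{(s)}\|_{L^p}$.*

*Proof.* Let $X=\|a\|_{\ell^p}+\|b\|_{\ell^p}$. The Taylor coefficients of $J_i$ at $i$ are at most $b_i$ below order $s$, and $O(a_i+a_{i+1})$ from order $s$ on. For $|x-i|\geqslant1/4$, the $s$-th derivative of the $i$-th term in (1) is therefore $O(e^{-\beta|x-i|}(b_i+a_i+a_{i+1}))$. Using (1) on the middle halves of the cells yields

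$$\|a\|_{\ell^p}\lesssim\|h^{(s)}\|_{L^p}+e^{-\beta/4}X.$$

On $(i,i+1/\beta)$, split $J_i$ into its Taylor part of degree less than $s$ and a remainder. The remainder contributes $O(a_i+a_{i+1})$ to $h^{(s)}$. The Taylor part contributes a function of $L^p$ norm $\gtrsim b_i$. This follows by scaling, because $\|(P\omega)^{(s)}\|_{L^p(0,1)}$ is a norm on polynomials $P$ of degree less than $s$. Hence

$$\|b\|_{\ell^p}\lesssim\|h^{(s)}\|_{L^p}+\|a\|_{\ell^p}+e^{-\beta/4}X.$$

For large $\beta$, the terms in $X$ are absorbed. □

**Lemma 4.** *Let $\beta\geqslant\beta_0$. Then $E\gtrsim\min\{1,\delta^{r-k}\}$. If $d\geqslant2$ and $1\leqslant k<r$, then $E\gtrsim\delta^{r-k}\min\{\beta^{k-1/p},N\}$.*

*Proof.* Let $g\in V_r$. On each line parallel to the first axis, the pieces of $x_1^r-g$ are monic of degree $r$. Thus $a_i\gtrsim1$ in lem. 3 with $s=\min(k,r)$. Undoing the dilation gives $E\gtrsim\delta^{r-s}$.

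For the second claim, let $h=x_1x_2^{r-1}-g$ and freeze $x_3,\dots,x_d$. Write $h=\sum_j\rho_j(x_2)e_j(x_1,x_2)$. Since the pieces of $g$ have *total* degree less than $r$, the coefficient of $x_2^{r-1}$ in $e_j$ is

$$u_j(x_1)=x_1-\sum_ic_{ij}\rho_i(x_1),$$

with constants $c_{ij}$. Apply lem. 3 in the variable $x_2$, to $h$ with $s=k$ and to $\partial_1^kh$ with $s=0$. This gives

$$\big\|\big(\|u_j\|_{L^p}+\|u_j^{(k)}\|_{L^p}\big)_j\big\|_{\ell^p}\lesssim|h|_{W^{k,p}((0,N)^2)}.$$

If $\sum_i|c_{i+1,j}-c_{ij}|\leqslant N/8$, then $u_j$ stays within $N/8$ of $x_1-c_{1j}$, so $\|u_j\|_{L^p}\gtrsim N^{1+1/p}$. Otherwise these differences have $\ell^p$ norm at least $N^{1/p}/8$, and lem. 3 gives $\|u_j^{(k)}\|_{L^p}\gtrsim\beta^{k-1/p}N^{1/p}$. Consequently $|h|_{W^{k,p}((0,N)^2)}\gtrsim N^{2/p}\min\{\beta^{k-1/p},N\}$. Take the $L^p$ norm in the frozen variables and undo the dilation. □

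## 5 Blunt Windows as Rational Functions

For a set $\mathcal S$ of nodes, let $V[\mathcal S]$ be the span of $1$ and the steps centered in $\mathcal S$. In the variable $z=e^{2\alpha x}$, it consists of all rational functions whose poles on the Riemann sphere are simple and lie among the points $-e^{2\alpha b}$, $b\in\mathcal S$. Taking all nodes gives the univariate space $V_1$. Moreover,

$$V[\mathcal S]\cdot V[\mathcal S']\subset V[\mathcal S\cup\mathcal S']\qquad\text{if }\mathcal S\cap\mathcal S'=\varnothing. \tag{2}$$

This brings in approximation with prescribed poles [20]. A similar change of variable is used for Gaussian translates in [17].

### 5.1 Bounded Slopes

**Lemma 5.** *Fix $A\geqslant1$. If $\alpha\leqslant A$, then $E\lesssim\delta^{m-k}$.*

*Proof.* The map $t=\tanh(\alpha x)/\tanh\alpha$ is a diffeomorphism of $[0,1]$. Its derivatives and those of its inverse are bounded uniformly in $\alpha$. Let $n=\lfloor N/(64A)\rfloor$, which we may assume positive, and let $\mathcal S$ contain the first $2n$ nodes. Then $V[\mathcal S]=\{P/Q:\deg P\leqslant2n\}$, where

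$$Q(t)=\prod_{b\in\mathcal S}(1-\tau_bt),\qquad\tau_b=\tanh\alpha\,\tanh\alpha b\leqslant\tfrac1{32}.$$

Let $Q_n$ be the part of $Q$ of degree at most $n$. For complex $|t|\leqslant2$, we have $|Q-Q_n|\leqslant4^n16^{-n}$ and $|Q|\geqslant(15/16)^{2n}$, so $|Q_n/Q-1|\leqslant2^{-n}$.

Take $P$ from (F2) for $f$ written in the variables $t_l$. Then $P\prod_l(Q_n/Q)(t_l)$ belongs to $V_1$, and Cauchy's estimates bound its error by $C(n^{k-m}+2^{-n})\|f\|_{W^{m,p}}$. □

### 5.2 Large Slopes

For the rest of sec. 5 we dilate by $\alpha$. The steps now have slope one, the interval is $[0,\alpha]$, the nodes have spacing $\beta$, and $z=e^{2x}$. For $b\in[0,\alpha]$, put

$$M_b(x)=2\,\frac{\tanh(x-b)+\tanh b}{\tanh b+\tanh(\alpha-b)}-1,\qquad\phi_b=M_b+\sqrt{M_b^2-1},\qquad G_b=\ln|\phi_b|,$$

with the branch $|\phi_b|\geqslant1$. The function $M_b$ is a Möbius map of $z$ that sends the slit $[1,e^{2\alpha}]$ onto $[-1,1]$.

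At $x=y+\mathrm i\pi/2$ with $y<b$, we have $\tanh(x-b)=-\coth(b-y)$ and $\cosh G_b=|M_b|$. This gives

$$\sinh^2\frac{G_b}2=e^{-2b}\,\frac{(1+e^{2y})(1+e^{-2(\alpha-b)})}{(1-e^{-2(b-y)})(1-e^{-2\alpha})}. \tag{3}$$

Call every $\lceil1/\beta\rceil$-th node *coarse*, and let $\mathcal F$ be the set of the other nodes. Consider the Chebyshev-Markov fraction [5]

$$T=\frac12\Big(\prod_{b\in\mathcal F}\phi_b+\prod_{b\in\mathcal F}\phi_b^{-1}\Big).$$

The two boundary values of each $\phi_b$ on the slit are reciprocal. Hence $T$ is continuous across the slit, and $T\in V[\mathcal F]$.

**Lemma 6.** *For every $\varepsilon\in(0,1)$ there are $A\geqslant1$ and $\beta_1,\eta\in(0,1/4]$ such that, for $\alpha\geqslant A$ and $\beta\leqslant\beta_1$:*

- *$|T|\leqslant e^{\varepsilon/\beta}$ within distance $\eta$ of $[0,\alpha]$,*
- *$|T|\geqslant e^{(\kappa-\varepsilon)/\beta}$ within distance $\eta$ of the line $\mathbb R+\mathrm i\pi/2$.*

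*Proof.* Let $U=\sum_{b\in\mathcal F}G_b$, so that $(e^U-1)/2\leqslant|T|\leqslant e^U$. The function $\ln|s+\sqrt{s^2-1}|$ is $1/2$-Hölder on $\mathbb C$ and vanishes on $[-1,1]$.

Within distance $\eta$ of $x\in[0,\alpha]$, the value of $M_b$ changes by $O(\eta e^{-2|x-b|})$. There, $U\lesssim\sqrt\eta\sum_be^{-|x-b|}\lesssim\sqrt\eta/\beta$, which gives the first claim for small $\eta$.

Now let $\zeta$ be within distance $\eta$ of $y+\mathrm i\pi/2$, with $y\leqslant\alpha/2$. The other case is symmetric. Fix $L>1$, and take $\alpha>2L$ and $\eta\leqslant1/(2L)$. For the nodes with $1/L\leqslant b-y_+\leqslant L$, we have $|M_b'|\lesssim L^2$ on this disc, so (3) gives

$$G_b(\zeta)\geqslant2\operatorname{arcsinh}\big(e^{-(b-y_+)}\big)-CL\sqrt\eta.$$

At most $L+1$ of these nodes are coarse, and all $G_b$ are nonnegative. Therefore

$$\beta U(\zeta)\geqslant\int_{1/L}^L2\operatorname{arcsinh}(e^{-s})\,ds-CL^2\sqrt\eta-CL\beta.$$

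Choose $L$ large, and then $\eta$ and $\beta_1$ small. □

We use $T$ to move the poles of a smoothing kernel onto $\mathcal F$. The coarse nodes remain free for a partition of unity, which restores the exact reproduction of polynomials.

**Lemma 7.** *For every $c<\kappa$ there are $A$ and $\beta_1$ such that $E\lesssim\delta^{m-k}+\delta^{r-k}e^{-c/\beta}$ whenever $\alpha\geqslant A$ and $\beta\leqslant\beta_1$.*

*Proof.* We may assume $c>0$. Apply lem. 6 with $\varepsilon=(\kappa-c)/4$.

*Step 1: a kernel.* Let $n$ be odd, and let $\mathsf T_n$ be the Chebyshev polynomial of degree $n$. Put

$$K_0(u)=c_n\big(\mathsf T_n(t)/t\big)^{2m+2}(1-t^2),\qquad t=\tanh u,$$

with $c_n$ chosen so that $\int K_0=1$. We have $|\mathsf T_n(t)/t|\leqslant\min(n,1/|t|)$ on $[-1,1]$, and this ratio is at least $n/2$ on an interval of length $\asymp1/n$. Hence $c_n\asymp n^{-2m-1}$ and $\int|u|^jK_0\lesssim n^{-j}$ for $j\leqslant m$. Markov's inequality gives $|K_0^{(j)}(u)|\lesssim n^Ce^{-2|u|}$ for $j\leqslant m$.

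On the circle $|u-\mathrm i\pi/2|=\eta$, we have $|K_0|\leqslant C_1^n$ for a constant $C_1>1$. Let $n$ be the largest odd integer with $C_1^n\leqslant e^{\varepsilon/\beta}$. After decreasing $\beta_1$, it exists and $n\asymp1/\beta$.

Choose $K=\sum_{j<m}w_jK_0(\cdot-j/n)$ with integral one and vanishing moments of orders $1,\dots,m-1$. The $w_j$ exist and are bounded, since the matrix $\big(\int(nu+j)^aK_0(u)\,du\big)_{a,j<m}$ has bounded entries and a fixed Vandermonde determinant. The tensor product $\mathbf K$ of $d$ copies of $K$ reproduces polynomials of degree less than $m$. By Taylor's formula,

$$|f-\mathbf K*f|_{W^{j,p}}\lesssim\beta^{m-j}|f|_{W^{m,p}},\qquad j<m. \tag{4}$$

*Step 2: moving the poles.* For $y\in\mathbb R$, the function $F(x)=K_0(x-y)$ is rational in $z$, with its only pole at $x=y+\mathrm i\pi/2$. Let $\Gamma$ be the circle of radius $\eta$ around this point. For $x$ near the real axis, put

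$$P_\pm(x)=\frac1{2\pi\mathrm i}\oint_\Gamma\frac{F(\zeta)}{T(\zeta)}\big(\coth(x-\zeta)\pm1\big)\,d\zeta.$$

By lem. 6, $T$ has no zero inside $\Gamma$. So $P_\pm$ extends to a rational function of $z$ that has the principal part of $F/T$ at $y+\mathrm i\pi/2$ and no other pole. It follows that $F-TP_\pm$ has only the poles of $T$, and thus lies in $V[\mathcal F]$.

Given $x_0\in\mathbb R$, take the sign $+$ if $y\geqslant x_0$ and the sign $-$ otherwise. For $\zeta\in\Gamma$ and $|\operatorname{Im}x|\leqslant\eta$,

$$|\coth(x-\zeta)\pm1|\lesssim e^{\pm(\operatorname{Re}x-y)}\leqslant e^{|x-x_0|-|y-x_0|}.$$

We bound $TP_\pm$ with lem. 6, apply Cauchy's estimates, and sum over the translates that form $K$. This yields $\widetilde K_{x_0}(\cdot,y)\in V[\mathcal F]$, piecewise continuous in $y$, such that

$$\big|\partial_x^j\big(K(x-y)-\widetilde K_{x_0}(x,y)\big)\big|\lesssim e^{-(\kappa-3\varepsilon)/\beta}\,e^{|x-x_0|-|y-x_0|},\qquad x\in[0,\alpha],\ j<m. \tag{5}$$

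*Step 3: blending.* The coarse grid has mesh in $[1,2]$. Let $\Psi_{\mathfrak j}$ be its windows, $x_{\mathfrak j}$ the lower corners of its cells, and $q_{\mathfrak j}$ the polynomials of lem. 1. On $[0,\alpha]^d$, the function $\Psi_{\mathfrak j}$ and its derivatives are $O(e^{-2|x-x_{\mathfrak j}|})$. Let $\widetilde{\mathbf K}_{\mathfrak j}$ be the tensor product of the kernels of Step 2, based at the coordinates of $x_{\mathfrak j}$. Define

$$g=\sum_{\mathfrak j}\Psi_{\mathfrak j}\Big(q_{\mathfrak j}+\int_{\mathbb R^d}\widetilde{\mathbf K}_{\mathfrak j}(\cdot,y)\,(f-q_{\mathfrak j})(y)\,dy\Big).$$

By (2), $g\in V_r$. Replacing $\widetilde{\mathbf K}_{\mathfrak j}(x,y)$ with $\mathbf K(x-y)$ in this formula gives exactly $\mathbf K*f$. We make the replacement one coordinate at a time and use (5). Every derivative of $\mathbf K*f-g$ of order less than $m$ is then at most

$$Cn^Ce^{-(\kappa-3\varepsilon)/\beta}\sum_{\mathfrak j}e^{-|x-x_{\mathfrak j}|}\int e^{-|y-x_{\mathfrak j}|}\,|f-q_{\mathfrak j}|(y)\,dy.$$

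By lem. 1, the sum has $L^p$ norm $\lesssim|f|_{W^{r,p}}$. Undoing the dilation, this part of the error is $\lesssim\alpha^{k-r}n^Ce^{-(\kappa-3\varepsilon)/\beta}\lesssim\delta^{r-k}e^{-c/\beta}$, while (4) contributes $\delta^{m-k}$. □

### 5.3 The Saturation Term Is Unavoidable

Nothing bounds the coefficients of an approximant a priori. We use instead the imaginary period of `tanh`, which gives an identity valid for all coefficients.

**Lemma 8.** *If $\beta\leqslant\beta_0$, then $E\gtrsim\min\{1,\delta^{r-k}e^{-C_0/\beta}\}$ for a constant $C_0\geqslant1$.*

*Proof.* If $\alpha<1$, then $1/\beta>N$ and (F4) suffices. Let $\alpha\geqslant1$. We test with $x_1^r$, and by restricting to lines we may take $d=1$. Let $h=x^r-g$ with $g\in V_r$, and $H=h^{(k)}$. The windows have period $\mathrm i\pi$, so

$$\sum_{l=0}^r(-1)^{r-l}\binom rl\,h(x_0+\mathrm i\pi l)=r!\,(\mathrm i\pi)^r. \tag{6}$$

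Let $x_0\in[0,\alpha]$ be at distance at least $\beta/4$ from $\beta\mathbb Z$. We claim that

$$\max_{0\leqslant y\leqslant r\pi}|H(x_0+\mathrm iy)|\leqslant e^{C/\beta}\int_0^\alpha e^{-|x-x_0|}|H(x)|\,dx. \tag{7}$$

Put $w(\zeta)=\prod_b\min\{1,|\cosh(\zeta-b)|\}^{k+1}$, the product being over all nodes. The function $H^*=|H|w$ extends continuously through the poles. Let $M$ be the maximum of $H^*(\zeta)e^{-|\operatorname{Re}\zeta-x_0|}$ on the rectangle $[-1,\alpha+1]+\mathrm i[0,(r+1)\pi]$, attained at $\zeta_1$. Then

$$H^*(\zeta)\lesssim Me^{|\operatorname{Re}\zeta-x_0|+|\operatorname{Im}\zeta|}\qquad\text{on }\mathbb C. \tag{8}$$

Above and below the rectangle, (8) holds because $w$ is periodic and $H(\zeta+\mathrm i\pi l)$ is a polynomial in $l$ of degree at most $r$. On the left, $w=1$ and $H(\zeta)=\sum_{j\leqslant r}\zeta^jR_j(e^{2\zeta})$, with $R_j$ holomorphic on $|z|\leqslant e^{-2}$. Interpolation in $l$ bounds the $R_j$ on $|z|=e^{-2}$ by the values of $H$ on the left edge of the rectangle, and the maximum principle bounds them inside. The right side is symmetric.

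Let $D$ be the disc of center $\zeta_1$ and radius $\varrho=2(r+1)\pi+4$. The concentric disc of radius $\varrho/2$ contains a unit interval $I\subset[0,\alpha]$. Let $F$ be $H$ multiplied by $\cosh^{k+1}(\cdot-b)$ for each of the $O(1/\beta)$ nodes with $|b-\operatorname{Re}\zeta_1|\leqslant\varrho+1$. Then $F$ is holomorphic on $D$, and $H^*\leqslant|F|\leqslant e^{C/\beta}H^*$ there. By (8), $\sup_D|F|\leqslant e^{C/\beta}|F(\zeta_1)|$.

Cauchy's estimate for $F'$ gives $\|F\|_{L^\infty(I)}^2\lesssim\|F\|_{L^1(I)}\sup_D|F|$. The two-constants theorem then yields

$$|F(\zeta_1)|\lesssim\|F\|_{L^1(I)}^\vartheta\,\sup_D|F|^{1-\vartheta}$$

for some $\vartheta>0$ depending only on $r$. Thus $H^*(\zeta_1)\leqslant e^{C/\beta}\|H\|_{L^1(I)}$, which bounds $M$ by the right side of (7). Finally, $|\cosh(u+\mathrm iy)|\geqslant|u|$, so on the line $\operatorname{Re}\zeta=x_0$,

$$w\geqslant\prod_{1\leqslant j\leqslant4/\beta}(j\beta/4)^{2(k+1)}\geqslant e^{-8(k+1)/\beta}.$$

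This proves (7).

Now expand $h$ in (6) along this vertical line, with a Taylor remainder of order $k$. The terms of degree less than $r$ cancel. Apply (7) and average over the admissible $x_0$, which fill half of $[0,\alpha]$. Writing $\langle\cdot\rangle$ for the mean on $[0,\alpha]$, we obtain

$$1\lesssim\sum_{r\leqslant j<k}\langle|h^{(j)}|\rangle+e^{C/\beta}\langle|h^{(k)}|\rangle.$$

In the original variable the error is $\alpha^{-r}h(\alpha x)$. Its $W^{k,1}$ norm is therefore $\gtrsim\min\{1,\alpha^{k-r}e^{-C/\beta}\}$, and the lemma follows from $\alpha=\beta/\delta$. □

## 6 Conclusion

The slope of a `tanh` window passes through two thresholds. Above order $1/\delta$, sharpness has a real cost in dimension at least two, and the usual choice of $\alpha$ pays it. Below order $1/(\delta\ln(1/\delta))$, constant pieces already reach the optimal Sobolev rate.

Our lower bounds concern windowed polynomials, not arbitrary networks, and our upper bounds do not track the size of the coefficients. Two cases remain open: the exact saturation exponent on the cube beyond the setting of thm. 3, and the exact order in thm. 1(b) when $\beta^{k-1/p}>1/\delta$.

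## References

1. Babuška, I., Melenk, J.M.: The partition of unity method. Int. J. Numer. Methods Eng. **40** (1997)
2. Bi, R., Deng, W.: Fully deterministic shallow neural networks with localized activations: construction and optimal Sobolev approximation. arXiv:2610.09338 (2026)
3. de Boor, C., DeVore, R.: Approximation by smooth multivariate splines. Trans. Amer. Math. Soc. **276** (1983)
4. de Boor, C., DeVore, R., Ron, A.: Approximation from shift-invariant subspaces of $L_2(\mathbb R^d)$. Trans. Amer. Math. Soc. **341** (1994)
5. Borwein, P., Erdélyi, T.: Polynomials and Polynomial Inequalities. Springer (1995)
6. De Ryck, T., Jagtap, A.D., Mishra, S.: Error estimates for physics-informed neural networks approximating the Navier–Stokes equations. IMA J. Numer. Anal., drac085 (2023)
7. De Ryck, T., Lanthaler, S., Mishra, S.: On the approximation of functions by tanh neural networks. Neural Networks **143** (2021)
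8. DeVore, R., Lorentz, G.G.: Constructive Approximation. Springer (1993)
9. Fu, Z., Wang, Y.: Optimal Sobolev approximation by deterministic and random shallow sigmoidal networks. arXiv:2608.19797 (2026)
10. Girault, B., Emonet, R., Habrard, A., Patracone, J., Sebban, M.: Approximation error of Sobolev regular functions with tanh neural networks: theoretical impact on PINNs. ECML PKDD (2024)
11. Goebbels, S.: On sharpness of error bounds for single hidden layer feedforward neural networks. arXiv:1811.05199 (2018)
12. Li, J., Mao, T., Xu, J.: Sharp Sobolev approximation on general domains by linearized shallow networks with analytic activations. arXiv:2608.18520 (2026)
13. Lin, H.W., Tegmark, M., Rolnick, D.: Why does deep and cheap learning work so well? J. Stat. Phys. **168** (2017)
14. Maz'ya, V., Schmidt, G.: Approximate Approximations. AMS (2007)
15. Mhaskar, H.N.: Neural networks for optimal approximation of smooth and analytic functions. Neural Computation **8** (1996)
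16. Pinkus, A.: $n$-Widths in Approximation Theory. Springer (1985)
17. Platte, R.B., Driscoll, T.A.: Polynomials and potential theory for Gaussian radial basis function interpolation. SIAM J. Numer. Anal. **43** (2005)
18. Raissi, M., Perdikaris, P., Karniadakis, G.E.: Physics-informed neural networks. J. Comput. Phys. **378** (2019)
19. Smolyak, S.A.: Quadrature and interpolation formulas for tensor products of certain classes of functions. Dokl. Akad. Nauk SSSR **148** (1963)
20. Walsh, J.L.: Interpolation and Approximation by Rational Functions in the Complex Domain. AMS (1935)

## A Proof of the Exact Order on the Torus

*Proof (thm. 2).* We use the fiber decomposition of shift-invariant spaces [4]. Passing to complex scalars does not change $E^{\rm per}$.

*Fibers.* The window $\rho=(\gamma_0-\gamma_1)/2$ has Fourier transform

$$\hat\rho(\xi)=\frac\pi{2\mathrm i\alpha}\,\frac{1-e^{-\mathrm i\delta\xi}}{\sinh\theta},\qquad\theta=\frac{\pi\xi}{2\alpha}.$$

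For $\xi\in2\pi\mathbb Z$ with $|\xi|<\pi N$, let $F_j$ be the span of the sequences $(\hat\rho^{(a)}(\xi+2\pi Nn))_{n\in\mathbb Z}$ with $a<j$. The periodic space $V_r$ splits orthogonally over the classes of frequencies modulo $2\pi N\mathbb Z^d$. Its component in the class of $\xi$ is $\sum_{|\mathfrak b|<r}\bigotimes_lF_{\mathfrak b_l+1}$, where the $l$-th factor is taken at $\xi_l$.

Let $e$ be the unit sequence at $n=0$. If $\xi=0$, then $e\in F_1$. Otherwise put $\tau=\pi^2/\beta$ and $\theta_n=\theta+n\tau$. The numerator of $\hat\rho$ is periodic and does not vanish on the class, so

$$F_j=\big\{\big(P(\coth\theta_n)/\sinh\theta_n\big)_n:\ \deg P<j\big\}.$$

For a set $S$ of $j-1$ nonzero integers, this space contains

$$g^S_n=\Big(\frac{\sinh\theta}{\sinh\theta_n}\Big)^j\prod_{a\in S}\frac{\sinh((a-n)\tau)}{\sinh(a\tau)},$$

because $\sinh(\theta_a-\theta_n)/\sinh\theta_n$ is affine in $\coth\theta_n$. This sequence equals $1$ at $n=0$ and vanishes on $S$. Since $\tau\geqslant\pi^2$ and $|\theta|\leqslant\tau/2$, its other entries satisfy

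$$|g_n^S|=|\theta|^j\,e^{-\mu\tau+O(1+|\theta|)},\qquad\mu=|n|+2\sum_{a\in S,\ an>0}\min(|a|,|n|). \tag{9}$$

Let $S_j$ consist of the first $j$ terms of $1,-1,2,-2,\dots$, and put $L=\lceil j/2\rceil$.

*Upper bound.* If $S=S_{j-1}$ and $n\notin S\cup\{0\}$, then $|n|\geqslant L$ and $\mu\geqslant L^2+|n|-L$. Put $v^0=e$ and $v^j=e-g^{S_{j-1}}$ for $1\leqslant j\leqslant r$, with $v^j=0$ instead if $\xi=0$. By (9),

$$|v^j_n|\lesssim|\theta|^je^{C|\theta|}e^{-\lceil j/2\rceil^2\tau}e^{-|n|}.$$

We have $e=\sum_{a<r}(v^a-v^{a+1})+v^r$, and $v^a-v^{a+1}\in F_{a+1}$. As in Smolyak's construction [19], expand the tensor product of these $d$ identities, and label the terms by $\mathfrak a\in\{0,\dots,r\}^d$. The terms with $|\mathfrak a|<r$ lie in $V_r$. The others form a bounded combination of products $\bigotimes_lv^{\mathfrak a_l}$ with $|\mathfrak a|\geqslant r$. With $\Theta=\pi\|\xi\|_\infty/(2\alpha)$, the wave $e^{\mathrm i\xi\cdot x}$ is therefore approximated within its class with $W^{k,2}$ error

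$$\lesssim\delta^{-k}\,\Theta^r\,e^{C\Theta-\lambda\tau}.$$

Fix $\varepsilon\in(0,1/2)$ with $C\varepsilon\leqslant1/2$, and use this approximation when $\Theta\leqslant\varepsilon\tau$. If $\Theta\leqslant1$, the error is $\lesssim\delta^{-k}\alpha^{-r}e^{-\lambda\tau}|\xi|^m$. If $\Theta\geqslant1$, it is $\lesssim\delta^{-k}\Theta^me^{-\tau/2}\lesssim\delta^{m-k}|\xi|^m$. These frequencies lie in distinct classes, so the errors are orthogonal. The remaining frequencies satisfy $|\xi|\gtrsim N$, and discarding them costs $O(\delta^{m-k})$.

*Lower bound.* If $\alpha<\pi^2$, then $\tau>N$, the saturation term is $O(\delta^{m-k})$, and (F4) suffices. Otherwise take $f=e^{2\pi\mathrm i(x_1+\dots+x_d)}$, so that $\theta=\pi^2/\alpha\leqslant1$ in every coordinate.

The sequences $g^{S_j\setminus\{n\}}$, $n\in S_j$, form a basis of $F_j$. Hence

$$\varphi_j(v)=v_0-\sum_{n\in S_j}v_n\big/g_n^{S_j\setminus\{n\}}$$

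vanishes on $F_j$. For these entries, (9) holds with $\mu\leqslant|n|(2L-|n|)\leqslant L^2$. All coefficients of $\varphi_j$ are thus $O(\theta^{-j}e^{\lceil j/2\rceil^2\tau})$.

Let $\mathfrak a$ attain the minimum defining $\lambda$, and let $\varphi=\bigotimes_l\varphi_{\mathfrak a_l}$. Every $\mathfrak b$ with $|\mathfrak b|<r$ has $\mathfrak b_l+1\leqslant\mathfrak a_l$ for some $l$, so $\varphi$ vanishes on the component of $V_r$. For $g\in V_r$, the Fourier coefficients $h_{\mathfrak n}$ of $f-g$ in this class therefore satisfy

$$1=\varphi(h)\leqslant|h_0|+C\alpha^re^{\lambda\tau}\sup_{\mathfrak n\neq0}|h_{\mathfrak n}|.$$

The frequencies with $\mathfrak n\neq0$ have size at least $\pi N$. Thus $\|f-g\|_{W^{k,2}}\gtrsim\min\{1,\delta^{-k}\alpha^{-r}e^{-\lambda\tau}\}$, and (F4) completes the proof. □

## B Proof of the Boundary Constant

*Proof (thm. 3).* The upper bound is thm. 1(a). For the lower bound, we may assume $c'<2$. By thm. 1(a), we may also assume that $\beta$ is small and $\alpha$ is large. We test with $x_1$, restrict to a line, and dilate as in sec. 5.2. Since $1/\alpha\geqslant\delta$, it suffices to prove that $\|x-g\|_{L^\infty(0,\alpha)}\gtrsim e^{-c'/\beta}$ for every $g\in V_1$.

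The function $\chi=1/\phi_0$ maps the complement of the slit $[1,e^{2\alpha}]$ in the $z$-sphere conformally onto the unit disc. Let $B=\prod_b1/\phi_b$, the product being over all nodes. Then $|B|=1$ on the unit circle, and $gB$ is holomorphic in the disc. The function $x=\frac12\log z$ is holomorphic there except on the image of the negative axis, across which it jumps by $\mathrm i\pi$. Applying Cauchy's theorem to $(x-g)B\,d\chi$ gives

$$2\|x-g\|_{L^\infty(0,\alpha)}\geqslant\Big|\int_{\mathbb R}B(y)\chi'(y)\,dy\Big|, \tag{10}$$

where $B(y)$ and $\chi(y)$ denote the real values at $x=y+\mathrm i\pi/2$. We split the integral into three parts.

*The part $y\leqslant0$.* Here $B\chi'$ has constant sign. We have $M_0=2\coth y\coth\alpha-1$ and $|\chi'|=|\chi M_0'|/\sqrt{M_0^2-1}$, so $|\chi'(y)|\asymp e^{2y}$. Given $\varepsilon>0$, take $L$ large. For $y\leqslant-L$ and $\alpha\geqslant L$, (3) gives $\sinh(G_b/2)\leqslant(1+\varepsilon)(e^{-b}+e^{-\alpha})$. By concavity of $\operatorname{arcsinh}$,

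$$-\ln|B(y)|=\sum_bG_b\leqslant(1+\varepsilon)\,\frac{\kappa+2\alpha e^{-\alpha}}\beta\leqslant\frac{c'}\beta$$

for small $\varepsilon$ and large $\alpha$. This part therefore has modulus $\gtrsim e^{-c'/\beta}$.

*The part $y\geqslant\alpha$.* By symmetry of the nodes, $|B(y)|=|B(\alpha-y)|$. Here $|M_0'|\lesssim e^{-2y}$ and $M_0-1\geqslant4e^{-2\alpha}$, so

$$|\chi'(y)|\lesssim e^{\alpha-2y}\lesssim e^{-\alpha}|\chi'(\alpha-y)|.$$

For large $\alpha$, this part is at most half of the first one in modulus.

*The part $0\leqslant y\leqslant\alpha$.* By symmetry, it suffices to bound $|B|$ for $y\leqslant\alpha/2$. For $b>y$, (3) gives $G_b\geqslant2\operatorname{artanh}(e^{-(b-y)})$. Since $\int_0^\infty2\operatorname{artanh}(e^{-s})\,ds=\pi^2/4>2$, we get $|B(y)|\leqslant e^{-2/\beta}$ for small $\beta$ and large $\alpha$. As $\chi$ is monotone with values in $(-1,1)$, this part has modulus at most $2e^{-2/\beta}$.

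Because $c'<2$, the first part dominates in (10), which proves the claim. □
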